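# AN EXACT IP COLUMN GENERATION ALGORITHM WITH FEW BRANCHING VARIABLES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider integer master problems with $m$ rows and $N$ implicit nonnegative integer columns, of which at most $K\le N$ are selected, counting repetitions. We show that $O(K\log(2N/K))$ sets of columns, fixed before the search, suffice for branching: every fractional solution has fractional weight on one of them. The sets are obtained by random sampling, and each adds two integer variables and four inequalities to the subproblem. For 0-1 columns this gives $O(Km)$ branching variables, where branching on component bounds gives $m^{O(\log K)}$. If $K$ is a large power of two and $m\ge 13\log_2K$, then $\Omega(Km)$ variables can be necessary, even with arbitrary integer coefficients and even if only extreme points must be separated. If moreover $K=m$, superpolynomially many component bound sets can be necessary.

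**Keywords:** Integer Programming, Column Generation, Branching

## 1 Introduction

Integer programs have been attacked by column generation ever since Gilmore and Gomory [5] applied it to cutting stock. A proof of optimality usually requires branch and bound as well. When the subproblems are identical, it is not obvious what to branch on.

We study the Master problem in the form used by Vanderbeck and Wolsey [18]:

$$
(P)\qquad \min\Big\{\sum_{q\in Q}c_q\lambda_q:\ \sum_{q\in Q}q\lambda_q=b,\quad L\le\sum_{q\in Q}\lambda_q\le K,\quad \lambda\in\mathbb Z_+^Q\Big\}.
$$

The column set $Q=\{x:(x,w)\in W\}\subseteq\{0,\dots,\Delta\}^m$ is the projection of a mixed integer set $W$. The cost $c_q$ is the least value of $ex+fw$ over the points of $W$ with $x=q$. The data $b,L,K$ are nonnegative integers with $L\le K$ and $K\ge1$. The columns may be cutting patterns, for example, or the client sets of vehicle routes.

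Let $\Lambda$ be the feasible region of the linear relaxation, and write $\lambda(S)=\sum_{q\in S}\lambda_q$. Logarithms are to base 2. A family $\mathcal F$ of subsets of $Q$ is *complete* if every non-integral $\lambda\in\Lambda$ has $\lambda(S)\notin\mathbb Z$ for some $S\in\mathcal F$. Branching on the quantities $\lambda(S)$ then solves $(P)$.

The main result of [18] is that the sets $\{q\in Q:q\ge q^*\}$ form a complete family and can be modelled in the subproblem. In general there are exponentially many of them, and each needs an auxiliary variable for every positive component of $q^*$. For 0-1 columns, vectors $q^*$ with at most $\max_i b_i+1$ positive components suffice. This extends the rule of Ryan and Foster [14], which uses $\binom m2$ sets for set partitioning.

Vanderbeck [16] considered halfspaces and *boxes*, that is, sets defined by lower and upper bounds on components. His results show that boxes with at most $\lfloor\log K\rfloor+1$ bounds suffice, giving $m^{O(\log K)}$ sets for 0-1 columns. His later scheme [17] selects nested boxes during the search so as to preserve the pricing oracle.

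There are also approaches by reformulation. Villeneuve et al. [20] make $K$ copies of the subproblem, but the variables of the copies are symmetric and are not functions of $\lambda$. The aggregation technique of Bader et al. [1] and Paat et al. [13] describes the integer hull with $O(2^{m/2})$ integrality constraints for 0-1 columns. For $K=1$, binary encoding gives $\lceil\log|Q|\rceil$ sets; see Vielma and Nemhauser [19]. We know of no earlier complete family of size polynomial in $m$ and $K$, even for 0-1 columns.

Here we show that, if $K\le|Q|$, there is a complete family of only
$$O\big(K\log(2|Q|/K)\big)$$
sets, each modelled with one indicator and one auxiliary variable. The same family serves for all right hand sides. Among families with this property its size is optimal for every $Q$ and $K\le|Q|/2$, up to a constant factor and an additive term $m$. On certain 0-1 instances with $K=m$, the least number of branching variables is $\Theta(m^2)$, whereas any complete family of boxes, including those of [16] and [18], has $m^{\Omega(\log m)}$ members. As in [18], and unlike [17], the subproblem is treated as a general mixed integer program.

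Section 2 presents the algorithm and proves the separation result. Section 3 gives lower bounds. Section 4 treats 0-1 columns and set partitioning. Section 5 deals with the use of randomness and gives a larger deterministic family. We close with some open questions.

## 2 The IP Column Generation Algorithm

We branch on *residue sets*
$$S=\{q\in Q:\ (aq+a_0)\bmod p<\tau(q)\}.\tag{1}$$
Here $p$ is a prime, $(a,a_0)\in\{0,\dots,p-1\}^{m+1}$, and $\tau$ is an affine function with nonnegative integer coefficients. A family $\mathcal F$ of such sets, possibly with repetitions, is chosen at the start.

A node $u$ is described by integer bounds $L_S^u,K_S^u$ for $S\in\mathcal F$, equal to $0$ and $K$ at the root. Its relaxation is
$$(LP^u)\qquad\min\Big\{\sum_qc_q\lambda_q:\ \lambda\in\Lambda,\ \ L^u_S\le\lambda(S)\le K^u_S\ \ (S\in\mathcal F)\Big\}.$$
Let $\pi$ be the dual vector of the equations in a restricted master. Let $\sigma_0$ and $\sigma_S$ be the net dual values of the bounds on $\lambda(Q)$ and $\lambda(S)$. Columns are priced by
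$$(SP)\qquad\min\Big\{(e-\pi)x+fw-\sigma_0-\sum_{S\in\mathcal F}\sigma_Sz_S:\ (x,w)\in W,\ (x,z_S)\in X_S\ (S\in\mathcal F)\Big\},$$
where $X_S=\{(x,z)\in Q\times\{0,1\}:z=1\iff x\in S\}$. The feasible region of $(SP)$ is the same at every node.

Suppose that $(LP^u)$ has been solved, its solution $\lambda^*$ is fractional, and the node cannot be pruned.

SEPARATION. Select any $S\in\mathcal F$ with $\alpha=\lambda^*(S)\notin\mathbb Z$.

BRANCHING. Create one successor with $\lambda(S)\le\lfloor\alpha\rfloor$ and another with $\lambda(S)\ge\lceil\alpha\rceil$.

Our main result says that a small family makes the SEPARATION step always possible.

**Proposition 1** *i) Let $N\ge\max\{|Q|,K\}$. There is a family $\mathcal F$ of $O(K\log(2N/K))$ residue sets such that every $\lambda\in\mathbb R^Q_+$ with $\lambda(Q)\le K$ and $\lambda(S)\in\mathbb Z$ for all $S\in\mathcal F$ is integral. In particular, $\mathcal F$ is complete for every $b$.*

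*ii) If $0\ne q\le b$ for all $q\in Q$, there is a complete family of $O(\log(2m)\sum_ib_i)$ residue sets, whatever the value of $K$.*

*In each case a random construction, which does not enumerate $Q$, succeeds with probability at least $4/5$. The implied constants are absolute.*

The construction uses the hash functions of Carter and Wegman [3] at geometrically spaced densities, as in the selective families of Komlós and Greenberg [11]. Related matrices are used to recover sparse nonnegative vectors [9]. In our setting $\lambda$ need not be sparse, and sparsity has to be deduced from the integrality of the sums.

**Proof.** We choose a weight function $\ell$ and an integer $B$:

- in case i), $\ell(q)=\lceil\log(2N/K)\rceil$ and $B=K\lceil\log(2N/K)\rceil$;
- in case ii), $\ell(q)=\lceil\log 2m\rceil\sum_iq_i$ and $B=\lceil\log2m\rceil\sum_ib_i$.

For all the vectors $\lambda$ under consideration,
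$$1\le\ell(q)\le B\ \ (q\in Q),\qquad\sum_{q\in Q}2^{-\ell(q)}\le B,\qquad\sum_{q\in Q}\ell(q)\lambda_q\le B.\tag{2}$$
Indeed, the middle sum is at most $K/2$ in case i), and at most $(1-\frac1{2m})^{-m}-1\le1$ in case ii). Write $\ell(T)=\sum_{q\in T}\ell(q)$.

*Construction.* Let $R$ be the power of two with $32B\le R<64B$, and let $p>\max\{\Delta,2R\}$ be prime. For $j=0,\dots,\log R$ put
$$R_j=2^{-j}R,\qquad\theta_j=\lfloor p/(2R_j)\rfloor,\qquad n_j=160(j+2)R_j.$$
*Level $j$* of $\mathcal F$ consists of $n_j$ sets (1) with $\tau=\theta_j\ell$. Each set has its own independent, uniformly distributed $(a,a_0)$. Thus $|\mathcal F|\le960R=O(B)$.

For distinct $q,q'\in Q$, the vectors $(q,1)$ and $(q',1)$ are linearly independent modulo $p$. So for each set $S$, the residues of the columns are uniform and pairwise independent. We prove that the following two properties hold together with probability at least $4/5$.

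*(A) For every $j$ and every $T\subseteq Q$ with $R_j/2<\ell(T)\le R_j$, more than $n_j/20$ sets of level $j$ contain exactly one element of $T$.*

Fix $j$ and $T$. A set $S$ of level $j$ contains $q\in T$ with probability $\theta_j\ell(q)/p$. As $p/(4R_j)\le\theta_j\le p/(2R_j)$, these probabilities have a sum $\mu\in(\frac18,\frac12]$. By pairwise independence,
$$\Pr(|S\cap T|=1)\ge\mu-\mu^2>1/10.$$
The Chernoff bound shows that (A) fails for this $T$ with probability at most $\exp(-n_j/80)=\exp(-2(j+2)R_j)$. By (2), the number of sets $T$ with $\ell(T)\le R_j$ is at most
$$2^{(j+1)R_j}\prod_{q\in Q}\big(1+2^{-(j+1)\ell(q)}\big)\le2^{(j+1)R_j}\exp(2^{-j}B)\le\exp((j+1)R_j).$$
Hence (A) fails with probability at most $\sum_{j\ge0}\exp(-j-3)<1/10$.

Let $d(q)$ be the number of sets of level 0 containing $q$. Call $q$ *heavy* if $d(q)>320\ell(q)$.

*(B) The sum of $d(q)$ over the heavy columns is at most $B$.*

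The variable $d(q)$ is binomial with mean at most $160\ell(q)$, so $\mathbb E\,2^{d(q)}\le\exp(160\ell(q))$. Since $x2^{-x}$ decreases for $x\ge2$, a heavy column satisfies $d(q)\le320\ell(q)\,2^{d(q)-320\ell(q)}$. The expected contribution of $q$ to the sum is therefore at most
$$320\ell(q)\,2^{-320\ell(q)}\exp(160\ell(q))\le2^{-\ell(q)}/10.$$
By (2) and Markov's inequality, (B) fails with probability at most $1/10$.

*Separation.* Assume (A) and (B). Let $\lambda\ge0$ satisfy (2) and $\lambda(S)\in\mathbb Z$ for all $S\in\mathcal F$, and let $U$ be its support. Every $S\in\mathcal F$ meeting $U$ has $\lambda(S)\ge1$. At most $B$ sets of level 0 contain a heavy column. So the number of sets of level 0 meeting $U$ is at most
$$B+\sum_{q\text{ not heavy}}d(q)\lambda_q\le321B<16R=n_0/20.\tag{3}$$

If $\ell(U)>R/2$, then taking columns of $U$ one at a time yields $T\subseteq U$ with $R/2<\ell(T)\le R$, and (A) contradicts (3). Thus $\ell(U)\le R/2$.

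Finally let $T=\{q:\lambda_q\notin\mathbb Z\}\subseteq U$. If $T$ is nonempty, then $R_j/2<\ell(T)\le R_j$ for some $j$. By (A), some $S\in\mathcal F$ contains exactly one element of $T$. Then $\lambda(S)\notin\mathbb Z$, a contradiction. ∎

It remains to write $(SP)$ as a mixed integer program. Let $\bar\tau$ be an upper bound for $\tau$ on $Q$. In the construction above one can take $\bar\tau=\theta_jB$.

**Proposition 2** *Let $S$ be given by (1), $x\in Q$ and $z\in\{0,1\}$. Then $(x,z)\in X_S$ if and only if some $\eta\in\mathbb Z$ satisfies*
$$0\le ax+a_0-p\eta\le p-1,$$
$$\tau(x)-\bar\tau z\le ax+a_0-p\eta\le\tau(x)-1+p(1-z).$$

**Proof.** The first line makes $ax+a_0-p\eta$ the residue in (1). For $z=1$, the second line says exactly that this residue is less than $\tau(x)$. For $z=0$, it says exactly that the residue is at least $\tau(x)$. ∎

Each branching shortens one of the intervals $[L_S^u,K_S^u]$ by at least one. This gives a quantitative form of finite termination.

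**Observation 1.** If $\mathcal F$ is complete, the algorithm solves $(P)$ with a tree of depth at most $K|\mathcal F|$, however the sets are selected. At every node the master has at most $2|\mathcal F|$ branching constraints. The subproblem consists of $W$ together with $2|\mathcal F|$ variables and $4|\mathcal F|$ inequalities. Taking $N=\max\{K,(\Delta+1)^m\}$ and $\Delta\ge1$ gives $|\mathcal F|=O(Km\log(\Delta+1))$.

## 3 Lower Bounds on the Number of Branching Variables

We now allow branching on the components of $Y\lambda$ for any matrix $Y\in\mathbb Z^{r\times Q}$. We call $Y$ *complete* if $\lambda\in\Lambda$ and $Y\lambda\in\mathbb Z^r$ imply that $\lambda$ is integral. Our first bound applies the midpoint argument of Lubin et al. [12].

**Proposition 3** *Let $Q$ be arbitrary and $K\le|Q|$. If $Y$ is complete for every $b$, then $r\ge\log\binom{|Q|}K-m$.*

**Proof.** Otherwise there are two distinct 0-1 vectors $\lambda$, each with $K$ ones, for which $(\sum_qq\lambda_q,Y\lambda)$ is the same modulo 2. Their midpoint is fractional, is feasible for an integer right hand side, and has an integer image under $Y$. ∎

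For $K\le|Q|/2$ we have $\log\binom{|Q|}K\ge\frac12K\log(2|Q|/K)$, which is the order obtained in Proposition 1.

One might hope to do better by adapting $Y$ to $b$, or by using the fact that the simplex method returns extreme points. Call $Y$ *complete for extreme points* if, for every $y\in\mathbb Z^r$, all extreme points of $\{\lambda\in\Lambda:Y\lambda=y\}$ are integral. Equivalently, whatever integer bounds are placed on $Y\lambda$, every fractional extreme point of the resulting relaxation can be separated.

To handle this weaker requirement, call an integer matrix *$\kappa$-unimodular* if, whenever an integer vector is a combination of at most $\kappa$ linearly independent columns, the coefficients are integers.

**Proposition 4** *Let $V\in\mathbb Z^{n\times N}$ have distinct columns and a first row of ones. If $V$ is $\kappa$-unimodular, $\kappa\ge3$ and $N\ge\kappa^{12}$, then $n\ge(\kappa\log N)/192$.*

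**Proof.** *Rounding.* Let $\gamma\in\mathbb R^N$ have at most $\kappa$ nonzero components, with $V\gamma$ integral. We claim that some $\beta\in\mathbb Z^N$ satisfies
$$V\beta=V\gamma,\qquad\lfloor\gamma\rfloor\le\beta\le\lceil\gamma\rceil,\qquad\|\beta\|_1\le\|\gamma\|_1.\tag{4}$$
The first two conditions define a polytope containing $\gamma$. At an extreme point, the components strictly between their bounds index at most $\kappa$ independent columns, and their contribution to $V\beta$ is integral. So all extreme points are integral. The norm $\|\cdot\|_1$ is linear on this polytope, and an extreme point minimizing it satisfies (4).

*An entropy inequality.* Let $Z_k$ be the sum of $k$ independent, uniformly chosen columns of $V$. Let $h(k)=H(Z_k)$ be its Shannon entropy, and let $C_k(s)$ be the number of $k$-tuples of columns with sum $s$. Since $\Pr(Z_k=s)=C_k(s)/N^k$,
$$\mathbb E\log C_k(Z_k)=k\log N-h(k).\tag{5}$$
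Also $h(1)=\log N$ and $h(k)\le h(2k)\le2h(k)$.

Suppose that $6k\le\kappa$. Take independent copies $X_1,X_2,X_3$ of $Z_k$. Given these, choose independently and uniformly three $2k$-tuples of columns, with sums $X_1+X_2$, $X_1+X_3$ and $X_2+X_3$. Their concatenation $U$ determines $X_1,X_2,X_3$. Hence by (5),
$$H(U)=3h(k)+3\big(2k\log N-h(2k)\big).$$

The columns in $U$ sum to $2X$, where $X=X_1+X_2+X_3$ is distributed as $Z_{3k}$. Apply (4) to half the multiplicity vector of $U$. This gives a set of positions in $U$ whose columns sum to $X$. By the first row, there are $3k$ such positions. Choose this set as a function of $U$; it has at most $2^{6k}$ possible values. Given the set and $X$, there are at most $C_{3k}(X)^2$ possibilities for $U$. Therefore
$$H(U)\le6k+h(3k)+2\big(3k\log N-h(3k)\big).$$
Comparing the two expressions gives
$$h(3k)\le3h(2k)-3h(k)+6k.\tag{6}$$

*The entropy is large.* For independent discrete random vectors, the inequality of Kaimanovich and Vershik [8] states that
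$$H(A+A'+A'')+H(A')\le H(A+A')+H(A'+A'').$$
It is the data processing inequality $I(A;A+A'+A'')\le I(A;A+A')$. It yields $h(4k)\le2h(3k)-h(2k)$, and so by (6),
$$h(4k)\le5h(2k)-6h(k)+12k.$$
With $g(k)=(3h(k)-h(2k))/k$, this reads $g(2k)\ge g(k)-6$ whenever $6k\le\kappa$. Moreover $g(1)\ge\log N$, and $g(k)\le2h(k)/k$ for all $k$.

From now on let $k$ be the power of two with $\kappa/6<k\le\kappa/3$. Applying the recursion at $1,2,\dots,k/2$ gives
$$h(k)\ge\tfrac k2(\log N-6\log k)\ge\tfrac k4\log N.\tag{7}$$

*There are few sums.* Let $s$ and $s'$ be values of $Z_k$ that are congruent modulo 16, with multiplicity vectors $\alpha$ and $\alpha'$. Apply (4) to $\gamma=(\alpha-\alpha')/16$. Then $(s-s')/16=V\beta$ with $\|\beta\|_1\le k/8$, and the first row shows that the components of $\beta$ sum to zero. So $(s-s')/16$ is a sum of $\lfloor k/16\rfloor$ differences of two, possibly equal, columns.

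Each of the $16^n$ residue classes thus contains at most $N^{k/8}$ values of $Z_k$. Hence $h(k)\le4n+\frac k8\log N$. Together with (7), this gives $n\ge(k\log N)/32\ge(\kappa\log N)/192$. ∎

**Proposition 5** *Let $t\ge5$, $K=2^{t+1}$, $L=0$, $m\ge13\log K$ and $Q=\{0,1\}^m$. There is a right hand side $b$ for which*

*i) every integer matrix that is complete for extreme points has at least $Km/416-m$ rows;*

*ii) every family of boxes that is complete for extreme points has at least $4^{-t}(m/3t)^{t/5}$ members.*

**Proof.** Put $m'=m-t-1$, so that $m'\ge12t$ and $m'\ge12m/13$. Let the first $m'+1$ components of $b$ equal $2^t-1$, and let the last $t$ be $1,2,\dots,2^{t-1}$.

Let $Y$, with columns $Y_q$, be complete for extreme points. For $x\in\{0,1\}^{m'}$ define $q(x)=(1,x,0)\in Q$ and $v_x=(1,x,Y_{q(x)})$. We claim that the matrix $V$ with columns $v_x$ is $2^t$-unimodular.

If not, taking fractional parts of the coefficients gives an integer vector $\sum_{x\in T}\gamma_xv_x$ in which the columns are independent, $1\le|T|\le2^t$ and $0<\gamma_x<1$. The components of $s=\sum_{x\in T}\gamma_x(1,x)$ are then integers between $0$ and $2^t-1$. By binary expansion,
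$$(2^t-1)\mathbf 1-s=\sum_{j=0}^{t-1}2^js^j,\qquad s^j\in\{0,1\}^{m'+1}.$$
Let $\epsilon^0,\dots,\epsilon^{t-1}$ be the unit vectors of $\mathbb R^t$. Define $\lambda$ by giving the value $\gamma_x$ to $q(x)$ for $x\in T$, the value $2^j$ to $(s^j,\epsilon^j)$, and zero to all other columns.

Then $\lambda\in\Lambda$ and $y=Y\lambda$ is integral. The vectors $(q,Y_q)$ on the support of $\lambda$ are independent, because the last $t$ rows of $(P)$ exclude the columns $(s^j,\epsilon^j)$ from any dependence. So $\lambda$ is a fractional extreme point of $\{\lambda'\in\Lambda:Y\lambda'=y\}$. This contradiction proves the claim.

i) Proposition 4 gives $r+m'+1\ge2^tm'/192\ge Km/416$.

ii) Now let $Y$ be the incidence matrix of a family of boxes. Choose uniformly a set $I$ of $2t$ of the $m'$ components of $x$, and give the other components independent uniform 0-1 values. Let $C$ consist of the $4^t$ columns $q(x)$ with these values outside $I$.

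Consider a box fixing $d$ components of $x$. The probability that more than $t/5$ of them lie in $I$ is at most $2^d(2t/m')^{t/5}$. Given $I$, the box meets $C$ with probability at most $2^{2t-d}$. Both events therefore occur with probability at most $4^t(3t/m)^{t/5}$.

If the family is smaller than stated, we can thus choose $C$ so that each box meeting it fixes at most $t/5$ components in $I$. Restricted to $C$, every row of $V$ is then a multilinear polynomial of degree at most $t/5$ in $2t$ variables. The rank $\rho$ of this submatrix satisfies
$$\rho\le\sum_{i\le t/5}\binom{2t}i\le2^{0.94t}<2^t,$$
since the binary entropy of $1/10$ is less than $0.47$.

By the claim, every column of the submatrix has integer coordinates in each of its column bases. Expressing all the columns in one basis gives an integer matrix with $\rho$ rows and rank $\rho$ whose $\rho\times\rho$ minors lie in $\{0,\pm1\}$. By Heller's theorem [6], such a matrix has at most $\rho^2+\rho+1$ distinct columns. This is less than $4^t=|C|$, a contradiction. ∎

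**Observation 2.** Let $K=m$ be a large power of two. On these instances the least number of branching variables is $\Theta(m^2)$ under either notion of completeness, and residue sets attain it. Boxes require $m^{\Omega(\log m)}$ variables under either notion.

## 4 The 0-1 Case

Let $Q\subseteq\{0,1\}^m$. A residue set may involve all $m$ components, whereas the sets of [16] and [18] involve few. One can trade the number of components against the number of sets.

**Proposition 6** *Let $k=\lfloor\log K\rfloor+1$, let $g$ be an integer with $k\le g\le m$, and put $s=k\lceil m/g\rceil$. There is a complete family of $O\big(\binom gkKs\big)$ residue sets, each involving at most $s$ components.*

**Proof.** Split the rows into $g$ blocks of size at most $\lceil m/g\rceil$. For each union $I$ of $k$ blocks, apply Proposition 1 i) to $\{0,1\}^I$ with $N=2^s$, and regard the resulting conditions as conditions on $q\in Q$. Suppose that $\lambda\in\Lambda$ has integer weight on all these sets. Then it has integer weight on every class of columns defined by fixing the values on at most $k$ blocks. The same holds for $\phi=\lambda-\lfloor\lambda\rfloor$.

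We finish with the halving argument of [16], applied to blocks. Suppose that $\phi\ne0$, and start from the class $Q$. A class of positive integer $\phi$-weight contains two columns with $\phi_q>0$, and these differ on some block. Fixing that block at the lighter of their two values gives a class with positive weight, at most half as large. After $k$ steps the weight is positive and at most $K/2^k<1$, a contradiction. ∎

The choice $g=m$ gives the support size of [16], and $g=k$ gives $O(Km)$ sets.

For set partitioning, Proposition 1 ii) gives $O(m\log m)$ sets. An explicit family attains the best leading constant. As in representatives formulations [2], we label a nonzero column by its first row, $\iota(q)=\min\{i:q_i=1\}$. For $1\le i\le m$ and $1\le j\le\lceil\log m\rceil$, let
$$S_{ij}=\{q\in Q:\ q_i=1\text{ and the $j$th binary digit of }\iota(q)-1\text{ is }1\}.$$

**Proposition 7** *Suppose that $b=\mathbf 1$ and $0\notin Q$.*

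*i) The $m\lceil\log m\rceil$ sets $S_{ij}$ form a complete family.*

*ii) If $Q=\{0,1\}^m\setminus\{0\}$, $L=0$ and $K=m$, every complete integer matrix has at least $(1-o(1))\,m\log m$ rows.*

**Proof.** i) Let $\lambda\in\Lambda$ have all $\lambda(S_{ij})$ integral, and consider only columns in its support. Those covering a given row have total weight 1. They therefore agree on every digit, and have the same label.

Suppose that $q$ and $q'$ share a row, and let $i^*$ be their common label. If $q_i=1$, all columns covering $i$ have label $i^*$ and so cover $i^*$. Both rows have total weight 1, so every column covering $i^*$ covers $i$. Thus $q\le q'$, and by symmetry $q=q'$. The columns are therefore disjoint, and each has value 1.

ii) By the midpoint argument, different partitions of the rows have different values of $Y\lambda$ modulo 2. There are at least $k^{m-k}$ partitions for each $k\le m$. Take $k=\lceil m/\log m\rceil$. ∎

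**Observation 3.** For a nonzero 0-1 vector $x$, the constraints $\sum_i\eta_i=1$ and $0\le\eta_i\le x_i\le\sum_{h\le i}\eta_h$ force $\eta$ to be the unit vector of row $\iota(x)$. Each digit is then linear in $\eta$. The indicator of $S_{ij}$ is the product of that digit and $x_i$, which has the usual linear formulation.

## 5 Implementation

The correctness of the algorithm need not depend on the outcome of the random construction.

**Observation 4.** If the SEPARATION step fails at a fractional solution, append an independent copy of the family and try again. All branchings remain valid, so the answer is always correct. No copy is needed after the first complete one, so the expected number of copies is at most $5/4$.

Randomness can be avoided at a polynomial cost. We combine the Chinese remainder sieve of group testing [4] with the unique neighbour argument for expanders [15]. Assume that $\Delta\ge1$, and put
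$$\langle q\rangle=\sum_iq_i(\Delta+1)^{i-1},\qquad n=\lceil m\log(\Delta+1)\rceil,\qquad d=2Kn.$$

**Proposition 8** *The residue sets $\{q\in Q:\langle q\rangle\equiv j\pmod p\}$, where $p$ ranges over the first $d$ primes and $0\le j<p$, form a complete family with $O(d^2\log d)$ members.*

**Proof.** The size bound holds because the $d$th prime is $O(d\log d)$. Each column lies in exactly $d$ sets. Two distinct columns share fewer than $n$ sets, as $0<|\langle q\rangle-\langle q'\rangle|<2^n$. So if $1\le|T|\le2K$, the number of sets meeting $T$ is at least
$$d|T|-n\binom{|T|}2>d|T|/2.$$
In particular, some set contains exactly one element of $T$.

Let $\lambda\in\Lambda$ have integer weight on every set. These weights sum to at most $dK$, so the support of $\lambda$ meets at most $dK$ sets. It therefore has fewer than $2K$ elements. If there were fractional components, some set would contain exactly one of them, which is impossible. ∎

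**Observation 5.** For 0-1 columns, let $a^p$ be the coefficient vector of $\langle q\rangle$ reduced modulo $p$. Each set in Proposition 8 is a disjoint union of sets $\{q:a^pq=j\}$. Hence the $O(md^2\log d)$ halfspaces $\{q:a^pq\ge j\}$, $0\le j\le mp$, also form a complete family.

We report no computational tests. The constant in Proposition 1 is large, and we have not tried to reduce it. In an implementation, a set needs to enter $(SP)$ only after it has been used for branching.

## 6 Further Remarks

Vanderbeck and Wolsey point out that their scheme can be viewed as branching on auxiliary variables. In those terms, Propositions 1 and 2 say that $W$ can be extended once, by $O(Km\log(\Delta+1))$ variables, so that ordinary branching on aggregated subproblem variables is exact. For 0-1 columns this is the same order as the number of $x$ variables in $K$ separate copies, and no permutation symmetry is introduced.

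Some restriction on $K$ is needed in Proposition 5. Following [1,13], divide the rows into two halves, and branch on the total weight of each 0-1 pattern in each half. Fixing these $O(2^{m/2})$ quantities at integer values leaves a transportation polytope or the empty set. They are therefore complete for extreme points, whatever the value of $K$. When $m$ is small and $K$ is very large, the fixed-parameter algorithms of Koana and Kumabe [10] for cutting stock, and of Jansen et al. [7] for polyhedral column sets with convex costs, address a regime in which our bounds are weak.

Our lower bounds concern the separation of fractional solutions. They do not apply if one asks only that imposing $Y\lambda\in\mathbb Z^r$ gives the correct optimal value for every cost vector, as in [13]. Proposition 1 is an upper bound for that problem too, and we do not know whether it is tight there. We also leave open the efficient deterministic construction of a family of the size given in Proposition 1.
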